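# Invisible Grayscale Images in the Plane and the Range of the Euler-Radon Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euler-Radon transform (ERT) records the averaged Euler integrals of a grayscale image over half-spaces. It is known to be injective on piecewise constant images. We study its range and kernel when intensities of both signs are allowed. In the plane, every semialgebraic difference-of-convex function of half-planes that satisfies the necessary support and symmetry conditions is the ERT of an arbitrarily faint Lipschitz semialgebraic image. Hence any compactly supported, continuous, piecewise linear planar picture can be given an arbitrarily thin and faint frame that makes its ERT vanish identically. In every dimension $d\ge2$, compactly supported continuous functions are uniform limits of images with zero ERT, which may be discontinuous when $d\ge3$. In these dimensions no image, even a binary one, is determined by its ERT among all definable images.

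**Keywords:** Euler calculus; non-uniqueness; semiconvex functions; support functions.

**Abbreviations:** DC, difference of convex; ECT, Euler characteristic transform; ERT, Euler-Radon transform; PL, piecewise linear; SERT, smooth Euler-Radon transform.

## 1 Introduction

Planar grayscale images, such as slices of medical scans, are often compared through topological summaries. Such a summary is easier to trust when it is known to determine the image. For binary images, the Euler characteristic transform (ECT) of Turner et al. (2014) has this property. Ghrist et al. (2018) and Curry et al. (2022) derived it from the inversion formula of Schapira (1995).

Meng et al. (2023) extended the ECT to real-valued images by means of the Euler integral of Baryshnikov and Ghrist (2010). They proved that the resulting Euler-Radon transform (ERT) is injective on piecewise constant images, and they based two-sample tests on a smoothed version, the SERT. They left open whether the ERT is injective on all definable images.

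Much weaker statements would still be useful. A nonzero image might always have a nonzero transform. A binary image might be determined among all grayscale images. Two images with the same transform might at least look alike. We show that all three statements fail, already in the plane. Our contributions are the following.

1. **Range.** Under a difference-of-convex regularity assumption, the necessary support and symmetry conditions characterize the transforms of continuous planar images. The realizing image can be arbitrarily faint (Theorem 3.1).
2. **Invisibility.** A faint frame of both signs can give any continuous piecewise linear (PL) planar image the exact transform of any other, including the zero image (Theorem 3.2).
3. **Limits of identifiability.** For $d\ge2$, no definable image is determined by its ERT. The transform of a piecewise constant image is compatible, up to an arbitrarily small uniform error, with every compactly supported continuous alteration of that image (Theorem 3.3).

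Section 2 recalls the ERT and related work, and Section 3 states the theorems. Section 4 gives the example behind the construction, which is carried out in Section 5. Section 6 draws a statistical consequence, and Section 7 discusses the scope of the results. Proofs not given in the text are in Appendix A.

## 2 Representations of Grayscale Images

**The ERT.** Fix an o-minimal structure containing the semialgebraic sets. Let $\mathfrak D_{R,d}$ be the class of bounded definable functions with compact support in the open ball $B(0,R)\subset\mathbb R^d$. Let $\mathfrak D^{pc}_{R,d}$ consist of those taking finitely many values. For a closed half-space $H$, the ERT is the averaged Euler integral $\int_H g\,[d\chi]$. By Theorem 4.2 of Meng et al. (2023),

$$
\begin{aligned}
\operatorname{ERT}(g)(H)&=\mathcal E_H(g)-\mathcal E_H(-g),\\
\mathcal E_H(g)&=\int_0^\infty\Big\{\chi(H\cap\{g\ge s\})-\tfrac12\chi(H\cap\{g=s\})\Big\}\,ds .
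\end{aligned}\tag{2.1}
$$

We call $g$ **invisible** if $\operatorname{ERT}(g)=0$. The ERT is not linear, but it has the following properties.

- **(E1)** It commutes with real scalars and with affine bijections of $\mathbb R^d$.
- **(E2)** $\operatorname{ERT}(g+g')=\operatorname{ERT}(g)+\operatorname{ERT}(g')$ if $gg'=0$.
- **(E3)** The same identity holds if $g$ takes finitely many values.

The first two follow from Eq. (2.1). The third is Lemma B.1 of Meng et al. (2023).

**Existing results.** The injectivity of the ERT on $\mathfrak D^{pc}_{R,d}$ (Meng et al., 2023, Theorem 3.5) extends a result of Jiang et al. (2020) on weighted complexes. Ji and Meng (2023) proved that the ERT and SERT determine each other. Ji (2023) showed that the kernel of the ECT on constructible functions, without a support condition, consists of the constants.

Baryshnikov and Ghrist (2010) noted that nonlinearity obstructs Schapira's inversion argument. Kirveslahti and Mukherjee (2024) warned that such transforms may fail to be invertible, and obtained injective ones by keeping the intensity level as an extra variable. For linear Radon transforms with positive weights, nonzero invisible functions were constructed by Boman (1993) and by Goncharov and Novikov (2017). In those works the weight is built to fit the function, whereas here the transform is fixed. We know of no earlier nonzero invisible planar image for the ERT.

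## 3 Range and Kernel of the Euler-Radon Transform

### 3.1 Profiles

From now on, a **planar image** is a compactly supported Lipschitz semialgebraic function $\mathbb R^2\to\mathbb R$.

Let $\mathcal H$ be the space of half-planes $H(\xi,t)=\{x:\xi\cdot x\le t\}$, where $(\xi,t)$ is defined up to a positive factor. Write $H^*=H(-\xi,-t)$ and $F^*(H)=F(H^*)$. Taking $\xi=\nu=(\cos\theta,\sin\theta)$ gives coordinates $(\theta,t)$.

For $u:\mathcal H\to\mathbb R$, regarded as a function of $(\theta,t)\in\mathbb R^2$, let $[u]$ be the least $\gamma\in[0,\infty]$ such that $|u|\le\gamma$, $u$ is $\gamma$-Lipschitz, and $u+\gamma(\theta^2+t^2)$ is convex. The **semialgebraic DC norm** is

$$\|F\|=\inf\{[u_1]+[u_2]:\ F=u_1-u_2,\ \ u_1,u_2\text{ semialgebraic}\}.$$

**Definition 3.1.** A **profile** is a function $F:\mathcal H\to\mathbb R$ with $\|F\|<\infty$ such that:

1. $F(H)=0$ whenever $H$ misses a certain compact convex set, which is said to **carry** $F$;
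2. $F+F^*$ is a constant, called the **mass** of $F$.

Conditions 1 and 2 hold for the ERT of every continuous $g\in\mathfrak D_{R,2}$. The second holds because the averaged integral of $g$ over a line is zero (Baryshnikov and Ghrist, 2010, Corollary 1). A profile of mass zero has compact support and is odd, meaning $F^*=-F$.

### 3.2 Main Results

**Theorem 3.1.** *Let $W\subset\mathbb R^2$ be nonempty, connected and open. Let $F$ be a profile carried by a subset of the convex hull of $W$. For every $\epsilon>0$ there is a planar image $g$ with*

$$\operatorname{supp}g\subset W,\qquad \|g\|_\infty<\epsilon,\qquad \operatorname{ERT}(g)=F .$$

In particular, the planar ERT has no analog of the higher moment conditions of the classical Radon transform. Taking $W$ to be an annulus gives the next result.

**Theorem 3.2.** *Let $f_1,f_2$ be continuous PL functions on $\mathbb R^2$ supported in $\{|x|\le r\}$. For every $\epsilon>0$ there is a planar image $c$, supported in $\{r<|x|<r+\epsilon\}$ and with $\|c\|_\infty<\epsilon$, such that*

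$$\operatorname{ERT}(f_2+c)=\operatorname{ERT}(f_1).$$

*In particular, $f_2+c$ is invisible when $f_1=0$.*

**Theorem 3.3.** *Let $d\ge2$.*

1. *Let $g_0\in\mathfrak D^{pc}_{R,d}$, let $f$ be continuous with compact support in $B(0,R)$, and let $\epsilon>0$. There is $g\in\mathfrak D_{R,d}$ with $\operatorname{ERT}(g)=\operatorname{ERT}(g_0)$ and $\|g-(g_0+f)\|_\infty<\epsilon$. If $d=2$, then $g-g_0$ can be taken Lipschitz.*
2. *Every element of $\mathfrak D_{R,d}$ shares its ERT with infinitely many others.*

The same phenomenon occurs for intensities in $[0,1]$. Let $g$ be invisible, with $|g|\le\frac12$ and support in a disc $D$. By (E3), the image $\frac12\mathbf 1_D+g$ has the transform of a blank gray disc.

## 4 A Proof-of-Concept Example

This section is motivation only. Normalize $|\xi_1|+|\xi_2|=1$. The ERT of the pyramid $(1-2\|x\|_\infty)_+$ rises linearly from $0$ to $1$ as $t$ runs through $[-\frac12,\frac12]$. Its $t$-derivative therefore only records whether the line $\partial H$ crosses the base square.

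Place such pyramids on a checkerboard with alternating signs. A generic line crosses positive and negative squares in turn, so their contributions cancel in pairs. This recalls the switching patterns of discrete tomography (Ryser, 1957), but here the cancellation occurs in every direction.

A finite board leaves an error at its boundary. We will round the level curves, displace the apexes, and let the heights decay slowly. The error then becomes exponentially small, while the board can still be deformed to absorb errors of a fixed size. We will also build a second image whose transform cancels exactly near the boundary of its convex hull. The two constructions then absorb each other's errors.

## 5 Construction of an Invisible Planar Image

### 5.1 Bumps

We parametrize images so that the ERT becomes linear in the parameter.

**Definition 5.1.** A **cap function** of height $M>0$ is a Lipschitz semialgebraic function $G:\mathcal H\to[0,M]$ with the following properties.

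1. It equals $M$ for $t\ll0$ and $0$ for $t\gg0$. It is nonincreasing in $t$, and strictly decreasing where $0<G<M$.
2. For $0<s<M$, its level curve $t=h(\xi,s)$ is the support function of a compact convex set $K_s$.

Its **bump** is $g(x)=\min_\xi G(\xi,\xi\cdot x)$.

**Lemma 5.1.** *The bump $g$ is a planar image with maximum $M$, its zero set depends only on that of $G$, and*

$$\operatorname{ERT}(g)=\tfrac12(M-G+G^*).\tag{5.1}$$

For example, let $K_1\subset\operatorname{int}K_0$ be compact convex semialgebraic sets with support functions $h_1,h_0$. Truncating $(h_0-t)/(h_0-h_1)$ to $[0,1]$ gives a cap function. We call its bump a **frustum** with base $K_0$ and top $K_1$. Its ERT is a profile of mass $1$ (see Appendix A.1).

A half-plane is **regular** for a bump if $G$ is $C^2$ nearby, $\partial_tG<0$ there, and the level curve satisfies $h+\partial_\theta^2h>0$ there.

### 5.2 Absorbing Errors

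**Definition 5.2.** A planar image $g$ has **reserve $\gamma$ on** $K\subset\mathcal H$ if the following holds. For every profile $F$ of mass zero, supported in $K\cup K^*$ and with $\|F\|<\gamma$, there is a planar image $g'$ with the same zero set and supremum norm as $g$ such that

$$\operatorname{ERT}(g')=\operatorname{ERT}(g)+F.$$

Such a $g'$ has reserve $\gamma-\|F\|$ on $K$.

**Lemma 5.2.** *Let $g$ be a finite signed sum of bumps whose nonzero sets are disjoint, and let $K\subset\mathcal H$ be compact. Suppose that, for each $H\in K$, one of $H,H^*$ is regular both for a positive and for a negative summand. Then $g$ has positive reserve on $K$.*

Reserve can be moved and multiplied without raising the intensity.

**Lemma 5.3.** *Let $Z\subset\mathbb R^2$ be compact, $U\subset\mathcal H$ nonempty and open, $W\subset\mathbb R^2$ open, and $n\ge1$. Let $K$ be a compact set of half-planes whose boundaries all meet $W$. There are finitely many similarities $\Lambda_j$, with the $\Lambda_j(Z)$ disjoint and contained in $W$, that have the following property. Whenever $g$ is supported in $Z$ and has reserve $\gamma$ on $U$, the image $\sum_jg\circ\Lambda_j^{-1}$ has reserve $n\gamma$ on $K$.*

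The proof uses slanted rows of small copies, in the spirit of Venetian blind constructions (Falconer, 1986).

### 5.3 Mutual Cancellation

The checkerboard yields the following proposition, which is the main step.

**Proposition 5.1.** *There are a nonempty open set $U\subset\mathcal H$, a number $\gamma>0$, and planar images $g_N$ supported in $[-3,3]^2$, such that each $g_N$ has reserve $\gamma$ on $U$, each $\operatorname{ERT}(g_N)$ is a profile of mass zero, and $\|\operatorname{ERT}(g_N)\|\to0$.*

Let $\Delta$ be a closed triangle, and let $\mathcal L$ be the open set of half-planes whose boundaries meet $\operatorname{int}\Delta$.

**Proposition 5.2.** *There is a planar image $g_\Delta$ supported in $\Delta$ such that:*

1. *$\operatorname{ERT}(g_\Delta)$ is a profile of mass zero with compact support in $\mathcal L$;*
2. *$g_\Delta$ has positive reserve on every compact subset of $\mathcal L$;*
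3. *the boundary of every $H\in\mathcal L$ meets $\operatorname{int}\Delta\setminus\operatorname{supp}g_\Delta$.*

**Theorem 5.1.** *There is a nonzero invisible planar image with positive reserve on a nonempty open set.*

*Proof.* Put $F=\operatorname{ERT}(g_\Delta)$. Choose a compact $K\subset\mathcal L$ with nonempty interior that contains $\operatorname{supp}F$. Apply Lemma 5.3 with $Z=[-3,3]^2$, with $W=\operatorname{int}\Delta\setminus\operatorname{supp}g_\Delta$, and with $n\gamma\ge\|F\|+1$. The images $b_N=\sum_jg_N\circ\Lambda_j^{-1}$ have reserve $\|F\|+1$ on $K$.

The $\Lambda_j$ do not depend on $N$. So the profiles $F_N=\operatorname{ERT}(b_N)$ have mass zero, are supported in a fixed compact subset of $\mathcal L$, and tend to zero in norm. For large $N$ we can therefore modify $g_\Delta$ to have transform $F-F_N$. We can also modify $b_N$ to have transform $F_N-F$. By (E2), the sum of the two modified images is invisible. It is nonzero and has reserve $1$ on $K$. ∎

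## 6 Statistical Inference of Grayscale Functions

Let $\mathbb P^{(1)}$ and $\mathbb P^{(2)}$ be finitely supported distributions on continuous PL planar images supported in $\{|x|\le r\}$, where $r<R$. They may be arbitrarily different. Draw $f_1\sim\mathbb P^{(1)}$ and $f_2\sim\mathbb P^{(2)}$ independently. Let $\widetilde{\mathbb P}^{(2)}$ be the law of the image $f_2+c$ from Theorem 3.2, with $\epsilon<R-r$.

A draw from $\widetilde{\mathbb P}^{(2)}$ is a draw from $\mathbb P^{(2)}$ with a faint frame added. Its ERT nevertheless has the same law as under $\mathbb P^{(1)}$. Consider any two-sample test that uses the images only through their ERT or SERT. Its power against $(\mathbb P^{(1)},\widetilde{\mathbb P}^{(2)})$ equals its type I error rate at $(\mathbb P^{(1)},\mathbb P^{(1)})$, for every sample size. This applies to Algorithms 1 and 2 of Meng et al. (2023), and to their Algorithm 3 with the ERT or SERT distance.

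## 7 Discussion

Theorem 3.5 of Meng et al. (2023) separates piecewise constant images from one another. Theorem 3.3 shows that, for $d\ge2$, none of them can be separated from all definable images. Two features of the setting are essential.

**The dimension.** On the line, $2\operatorname{ERT}(g)((-\infty,t])-g(t)$ is constant on each interval where $g$ is continuous and monotone. An invisible image on the line is therefore piecewise constant, and hence zero.

**The averaged integral.** For a continuous planar image, the floor integral over a line is half the total variation along that line (Baryshnikov and Ghrist, 2010, Corollary 1). By additivity, the floor version of the ERT determines this quantity. So that version vanishes on no nonzero continuous planar image.

Our examples are Lipschitz, and we give no useful bound on their complexity. We do not know whether a nonzero invisible planar image can be $C^1$, or how few bumps it can have.

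## Appendix A: Proofs

### A.1 Conventions

Smooth means $C^4$. All cutoffs and partitions of unity are smooth, nonnegative and semialgebraic. Fix such a function $\beta$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\beta(x-k)=1$.

A function is **semiconvex** if it becomes convex on adding a multiple of the squared norm of the coordinates. Let $\zeta$ be a cutoff, and let $\Phi$ be a coordinate change whose first and second derivatives are bounded by $b$. The product and chain rules, applied after mollification, give

$$[\zeta u]\le C\|\zeta\|_{C^2}[u],\qquad [u\circ\Phi]\le C(1+b)^2[u].\tag{A.1}$$

Call a function **locally DC** if it is locally a difference $F=u_1-u_2$ of semialgebraic semiconvex functions. As in Hartman (1959), this class is closed under products, nonsingular quotients, maxima and minima. Indeed, $|F|=2\max(u_1,u_2)-u_1-u_2$, and $\Phi(F)+C(u_1+u_2)$ is locally semiconvex for smooth $\Phi$ and large $C$.

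The class contains the semialgebraic support functions. It also contains every continuous semialgebraic function that is $C^2$ on each closed piece of a subdivision by finitely many lines $L_j=0$: add a large multiple of $\sum|L_j|$. By a partition of unity, a locally DC function on $\mathcal H$ that is constant for $t\ll0$ and for $t\gg0$ has finite norm.

### A.2 Proof of Lemma 5.1

The formula for $g$ shows that it is a planar image and that its zero set depends only on that of $G$. For $0<s<M$, we have $\{g\ge s\}=K_s$ and $\{g>s\}=\operatorname{int}K_s\ne\emptyset$. In particular, $\max g=M$.

The integrand in Eq. (2.1) is $1$ if $K_s\subset H$ and $0$ if $K_s\cap H=\emptyset$. Otherwise it is $\frac12$, since $H\cap\partial K_s$ is then a closed arc or a point. Finally, $K_s\subset H$ means $s\ge G(H)$, and $K_s\cap H\ne\emptyset$ means $s\le G(H^*)$. Integration gives Eq. (5.1). ∎

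### A.3 Proof of Lemma 5.2

We use charts $(\lambda,t)$ in which $\xi$ depends affinely on $\lambda$. A curve $t=h(\xi)$ defines a support function exactly when it is locally convex in these charts. At a regular half-plane, $h''>0$.

**The chord test.** Let $G$ be $C^2$ near $H$, with $\partial_tG(H)\le-c<0$ and with level curve $t=h(\lambda)$ through $H$. Let $u$ have Lipschitz constant at most $e+o(1)$ on neighborhoods shrinking to $H$, where $e\le c/2$. Then $G+u$ is strictly decreasing in $t$ near $H$.

Take a short chord, near $H$, of the level curve of $G+u$. Comparing values at its ends shows that its slope is within $Ce+o(1)$ of $h'$. Differentiating $G(\lambda,h(\lambda))$ twice then shows that, along the chord,

$$\frac{d^2G}{d\lambda^2}\ \ge\ |\partial_tG(H)|\,h''-Ce-o(1).\tag{A.2}$$

Here $h'$ and $h''$ are evaluated at $H$, and $C$ depends only on $c$ and the $C^2$ norm of $G$. If $G+u$ is convex along all these chords, then they lie above its level curve, which is therefore convex near $H$.

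On a compact set of regular half-planes, the first term on the right of Eq. (A.2) has a positive lower bound. This proves:

> **(P)** If $u$ is semialgebraic and supported in a fixed compact set of regular half-planes, and $[u]$ is small enough, then $G+u$ is a cap function with the same height and zero set as $G$.

Now let $F=u_1-u_2$ be as in Definition 5.2. Choose finitely many cutoffs $\zeta_j$ with $\sum_j(\zeta_j+\zeta_j^*)=1$ on $K\cup K^*$. Choose them so that each is supported in the regular sets of one positive and one negative summand. Add $2\zeta_ju_2$ to the cap function of the positive summand, and add $2\zeta_ju_1$ to that of the negative one. For small $\|F\|$, this is allowed by (P) and Eq. (A.1). By Eq. (5.1), the transform changes by $\sum_j\{\zeta_jF-(\zeta_jF)^*\}=F$. ∎

### A.4 Proof of Lemma 5.3

We may assume $K=K^*$. It suffices to write every $F$ supported in $K$ as $\sum_jF_j\circ\Lambda_j^{-1}$, with $F_j$ compactly supported in $U$ and $\|F_j\|\le\|F\|/n$. For odd $F$, we then replace $F_j$ by $\frac12(F_j-F_j^*)$ and modify each copy separately. Since $n$ is arbitrary, fixed constant factors do not matter.

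Fix $a=(1,D)$ with $D>\operatorname{diam}Z$, after first applying a similarity so that $U$ contains $\{|\theta|\le\theta_0,\ |t|\le2\}$ for some $\theta_0>0$. Shrink $\theta_0$ so that $\frac12<a\cdot\nu<2$ for $|\theta|\le\theta_0$.

A partition of unity in $\theta$ splits the problem into finitely many angular ranges. We treat them one after another, each time removing the copies already placed from $W$. This is harmless, because removing a compact set cannot exhaust a nonempty open subset of a line. After a rotation, we may thus assume $K\subset\{|\theta|\le\theta_0\}$.

Every boundary line from $K$ crosses the interior of a segment in $W$ parallel to $a$. By compactness and another partition of unity, $F$ is a finite sum of pieces $F'$ with $\|F'\|\le C\|F\|$. Each piece is supported in a fixed compact set of half-planes whose boundaries cross the interior of one such segment. Replace each segment by $n'$ nearby translates with the same property, choosing all the translates on distinct lines.

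For one translate $J$, pick $x_0\in J$ and a small $\rho>0$, and put

$$x_k=x_0+k\rho a,\qquad \Lambda_k(x)=x_k+\rho x,\qquad F_k(\theta,t)=\frac1{n'}\,\beta\Big(\frac{t}{a\cdot\nu}\Big)F'(\theta,\ x_k\cdot\nu+\rho t).$$

Then $\sum_kF_k\circ\Lambda_k^{-1}=F'/n'$, and $F_k$ is supported in $U$. For small $\rho$, only indices with $x_k\in J$ are needed, and all the resulting copies of $Z$ are disjoint subsets of $W$. Eq. (A.1) gives $\|F_k\|\le C\|F\|/n'$, with $C$ independent of $n'$ and of $\rho\le1$. Take $n'$ large. ∎

### A.5 Proof of Proposition 5.1

In this subsection we normalize $|\xi_1|+|\xi_2|=1$. Then $\mathcal H$ consists of four closed **faces**, each with affine coordinates $(\lambda,t)$, where $\lambda=|\xi_1|$. The **pencil** of a point $p$ is the curve $t=p\cdot\xi$.

For $v\in\mathbb Z^2$, the **cell** $v$ is the square $v+[-\frac12,\frac12]^2$. Its color is $\sigma_v=(-1)^{v_1+v_2}$. Put $\tau_v=t-v\cdot\xi$, so that $\partial H$ meets the cell exactly when $|\tau_v|\le\frac12$. Corners of cells are called **vertices**, and lines containing their sides are called **grid lines**. The axis and diagonal directions, $\lambda\in\{0,\frac12,1\}$, are called **special**.

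We will use the following observation twice.

> **(R)** If $\xi$ is not special, then for every $t$ there is a cell with $\sigma_v\tau_v\in[\frac1{12},\frac5{12}]$ and a cell with $-\sigma_v\tau_v\in[\frac1{12},\frac5{12}]$.

To prove it, reflect so that $\xi=(\lambda,1-\lambda)$. For each $n\in\mathbb Z$, choose $j$ such that $v=(n+j,j)$ has $|\tau_v|\le\frac12$. Then

$$\sin(2\pi\sigma_v\tau_v)=\sin2\pi\big(t+n(\tfrac12-\lambda)\big).$$

Rotation by $\frac12-\lambda$ has order at least three on $\mathbb R/\mathbb Z$, possibly infinite. Each orbit therefore meets every closed arc of length $\frac13$, which gives (R).

**Step 1: A rounded pyramid that telescopes.** Let $P$ be a smooth, odd, $1$-periodic, piecewise polynomial approximation of $\sin2\pi t$. Let $q$ be a polynomial approximation of $(\lambda-\frac12)^2/(2\cos\pi\lambda)$, which is analytic on $[0,1]$. Put

$$\psi(\lambda,\tau)=-q(\lambda)\big\{P(\tau+\tfrac12+\tfrac\lambda2)+P(\tau+\tfrac12-\tfrac\lambda2)\big\}.$$

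This function is odd in $\tau$ and vanishes at $\tau=0,\pm\frac12$. It can be made $C^3$-close to $(\lambda-\frac12)^2\sin2\pi\tau$. We may therefore fix $P$ and $q$ so that

$$\partial_\lambda^2\psi\ge\sin2\pi\tau\qquad(0\le\tau\le\tfrac12).\tag{A.3}$$

For small $\eta>0$, put $\phi(\xi,\tau)=\tau-\eta\psi(\lambda,\tau)$ on $|\tau|\le\frac12$. Extend $\phi$ by the constants $\pm\frac12$, and set $E=\frac12+\phi$.

For $k=1,2$, define the commuting operators

$$S_kF(t)=F(t+\tfrac{|\xi_k|}2)+F(t-\tfrac{|\xi_k|}2),\qquad D_kF(t)=F(t+\tfrac{|\xi_k|}2)-F(t-\tfrac{|\xi_k|}2).$$

They satisfy $\frac12(S_1D_2+S_2D_1)F(t)=F(t+\frac12)-F(t-\frac12)$. Let $\vartheta(t)$ be a cutoff equal to $0$ for $t\le-1$ and to $1$ for $t\ge1$. Put

$$Y=\tfrac t2+\eta q(\lambda)P(t),\qquad \Psi=\mathbf 1_{\{t\ge0\}}S_1Y,\qquad B=\vartheta\cdot(\tfrac14-D_1Y),$$

$$A_1=\tfrac12(D_2\Psi-S_2B),\qquad A_2=\tfrac12(D_1\Psi+S_1B).$$

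The function $\Psi$ is continuous, and $E(t)=\Psi(t+\frac12)-\Psi(t-\frac12)$. Hence

$$E=S_1A_1+S_2A_2.\tag{A.4}$$

Both $A_k$ vanish for $t\ll0$. Since $Y(t+1)=Y(t)+\frac12$, both equal $\frac14$ for $t\gg0$. Replace $A_k$ by $\frac12(A_k+\frac14-A_k^*)$. This preserves Eq. (A.4), because $E+E^*=1$, and it makes $A_k$ a profile. On each face, $A_1$ is piecewise smooth with breaks only at $t=\pm\xi_2/2$, and $A_2$ has breaks only at $t=\pm\xi_1/2$.

**Step 2: Displacing the apexes.** Let $\mathsf n(v)\in\{0,\pm1,\pm2\}$ be the residue of $v_1+2v_2$ modulo $5$. For small $\delta>0$, put

$$p_v=v+\delta\,\mathsf n(v)\,(1,2),\qquad b_v(\xi)=-\phi\big(\xi,(p_v-v)\cdot\xi\big).$$

We require $|(p_v-v)\cdot\xi|<\frac1{128}$. We will modify the functions $\phi(\xi,\tau_v)$ so that they vanish on the pencils of the $p_v$.

Along each row, column and diagonal of cells, $\mathsf n$ runs periodically through all five residues. We match the cells in each such line into partners.

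- In rows and columns, match cells at distance $5$, with period $10$.
- In diagonals, form blocks of five cells centered where $\mathsf n=0$, and match mirror images within each block. The central cell has $b_v=0$ and needs no partner.

In both cases, partners $v,w$ satisfy $b_w=-\sigma_v\sigma_wb_v$.

By (R), there is a finite partition of unity on the directions, consisting of functions with $\zeta(-\xi)=\zeta(\xi)$, each of one of two kinds.

- **(a)** The support of $\zeta$ is so close to the normals of the rows, of the columns, or of one family of diagonals that $|(v-w)\cdot\xi|<\frac1{128}$ for the corresponding partners.
- **(b)** There is $o\in\mathbb Z^2$ with $\frac1{16}<|o\cdot\xi|<\frac7{16}$ on the support of $\zeta$.

This partition does not depend on $\delta$. Let $\beta_0$ be an even cutoff, equal to $1$ on $|\tau|\le\frac1{64}$ and supported in $|\tau|<\frac1{32}$. An **exchange** between $v$ and $w$ adds the odd function

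$$u=\zeta(\xi)\,\beta_0(\tau_v)\,b_v(\xi)$$

to the function of cell $v$, and adds $-\sigma_v\sigma_wu$ to that of cell $w$.

For $\zeta$ of kind (a), perform one exchange for each pair of partners. It adds $\zeta b_v$ to cell $v$ on the pencil of $p_v$, and $\zeta b_w$ to cell $w$ on the pencil of $p_w$. For $\zeta$ of kind (b), perform one exchange for each $v$, with $w=v+o$. It adds $\zeta b_v$ to cell $v$ on the pencil of $p_v$, and nothing to cell $w$ on the pencil of $p_w$. Each $u$ is supported where $|\tau_v|,|\tau_w|<\frac12$. Make all choices $10\mathbb Z^2$-periodic.

Call the resulting functions $\phi_v$. Each is odd and vanishes on the pencil of $p_v$. On each face it differs from $\phi(\xi,\tau_v)$ by $O(\delta)$ in $C^3$, in the coordinates $(\lambda,\tau_v)$. For small $\eta$ and $\delta$, we have $\partial_t\phi_v\ge\frac12$ on $|\tau_v|<\frac12$.

For $0\le s\le\frac12$, write the level curve $\phi_v=s$ as $\tau_v=h(\lambda,s)$. Then $h=s+\eta\psi(\lambda,s)+O(\eta^2+\delta)$ in $C^3$. At $s=0$ and $s=\frac12$, the function $h$ is affine in $\lambda$. So $\partial_\lambda^2h-\eta\,\partial_\lambda^2\psi$ vanishes at these two values, and its $s$-derivative is $O(\eta^2+\delta)$. Choose first $\eta$ and then $\delta$ small. Eq. (A.3) gives

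$$\partial_\lambda^2h\ge\tfrac\eta2\sin2\pi s.\tag{A.5}$$

At an axis direction, the derivative of the homogeneous extension of $h$ jumps by $2h$ plus the two one-sided derivatives of $h$ into the adjacent faces. This jump vanishes at $s=0$ and is $C^1$-close to $2s$. It is therefore at least $s$.

It follows that $G_v=\min(1,1-2\phi_v)$ is a cap function. Its bump vanishes outside the open cell $v$ and has transform $E_v=\frac12+\phi_v$.

Call a profile a **grid profile** if it is $C^2$ on each closed piece into which the faces are cut by the pencils of finitely many vertices. Each $E_v$ is a grid profile. For every finitely supported real family $(a_v)$, we have

$$\sum_v\sigma_va_vE_v=\sum_{(v,w,A)}(a_v-a_w)\,A .\tag{A.6}$$

The sum runs over a fixed set of **links** $(v,w,A)$. Eq. (A.4) supplies the links with $w=v+e_k$, where $A$ is $\sigma_vA_k$ translated to $v+e_k/2$. Each exchange supplies a link $(v,w,\sigma_vu)$. Every $A$ is a grid profile, and there are finitely many links modulo $10\mathbb Z^2$.

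**Step 3: Allowed perturbations of a cell.** Put $\mathcal A_v=\{0<\phi_v<\frac12\}$ and $y=\frac12-\tau_v$. A Lipschitz semialgebraic function $u$ vanishing outside $\mathcal A_v$ is **admissible for $v$** if it satisfies two conditions.

- **(A1)** It is locally semiconvex on the part of each face lying in $\mathcal A_v$. For every $y_0>0$, the set $\operatorname{supp}u\cap\{y\ge y_0\}$ is a compact subset of $\mathcal A_v$.
- **(A2)** There is $c>0$ such that the following holds at every $H\in\mathcal A_v$ with $y(H)<c$. The function $u$ is convex along all segments near $H$ that lie in a face and have $|d\tau_v/d\lambda|\le c$. Moreover, either $u''\ge c/y(H)$ along these segments, in the sense of distributions, or the Lipschitz constant of $u$ tends to zero on neighborhoods shrinking to $H$.

**Lemma A.1.** *Let $u_1,\dots,u_n$ be admissible for $v$. There is $\epsilon_0>0$ such that $G_v+\sum_k\epsilon_ku_k$ is a cap function, with the same zero set as $G_v$, whenever $0\le\epsilon_k\le\epsilon_0$ for all $k$.*

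*Proof.* The function $u=\sum\epsilon_ku_k$ has Lipschitz constant $O(\epsilon_0)$, while $\partial_tG_v\le-1$ on $\mathcal A_v$. So $G_v+u$ decreases strictly from $1$ to $0$ across $\mathcal A_v$. We apply the chord test in each face, at a point $H\in\mathcal A_v$. Outside the supports of the $u_k$, nothing changes.

Suppose $y(H)<y_0$, with $y_0$ to be chosen. Let $e$ be the sum of those $\epsilon_k$ for which the first alternative in (A2) holds at $H$. The level curve of $G_v$ has slope $O(y_0)$ in the coordinates $(\lambda,\tau_v)$. So (A2) applies to the short chords when $y_0$ and $\epsilon_0$ are small. By Eq. (A.2), along these chords

$$(G_v+u)''\ \ge\ |\partial_tG_v(H)|\,\partial_\lambda^2h-Ce+\frac{ce}{y_0}-o(1).$$

Here $C$ does not depend on $y_0$. Fix $y_0\le c/C$. By Eq. (A.5), the right side is positive on sufficiently short chords.

The remaining points of the supports lie in a compact subset of $\mathcal A_v$. There, Eq. (A.5) gives a uniform margin, and (A1) gives $u''\ge-O(\epsilon_0)$. The chord test again applies for small $\epsilon_0$.

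Finally, $\phi_v$ has a positive lower bound on the supports of the $u_k$. The jumps at the axis directions therefore have a positive lower bound there. The perturbation changes the one-sided slopes by $O(\epsilon_0)$, so these jumps remain positive. ∎

**Step 4: Producing any grid profile.**

**Lemma A.2.** *Every grid profile $A$ is a finite sum of terms $\mu\sigma_vE_v$, with $\mu\in\mathbb R$, and terms $\frac12\sigma_v(u^*-u)$, with $u$ admissible for $v$.*

*Proof.* The increments of $A$ between consecutive horizontal grid lines sum to its mass. So do its increments between consecutive vertical grid lines. Choose a finitely supported matrix $(\sigma_v\mu_v)$ with these increments as its row and column sums. Then $A-\sum\mu_v\sigma_vE_v$ has mass zero and vanishes on all half-planes bounded by grid lines.

By a partition of unity, it suffices to produce $\frac12(r^*-r)$, where $r$ is supported in a sufficiently small neighborhood of one half-plane $H_0$. The function $r$ is continuous and piecewise $C^2$ as above. If $\partial H_0$ is a grid line, then $r(H_0)=0$.

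*Case 1: $\partial H_0$ is not a grid line.* Say that $v$ **sees** $H_0$ if $0<|\phi_v(H_0)|<\frac12$. Let $u$ be supported near $H_0$ and be semialgebraic, Lipschitz, and semiconvex on each face. Then $u$ or $u^*$ is admissible for such a cell. So the cell can produce $\pm\frac12(u^*-u)$, with the sign of $\sigma_v\phi_v(H_0)$.

If the direction is not special, (R) shows that $H_0$ is seen with both signs. If it is special, $\partial H_0$ crosses the interiors of all cells in a row, column or diagonal, with the same value of $\tau_v$. The apexes of these cells have five distinct normal displacements, so some cell sees $H_0$. If such a line contains a vertex, then it is a diagonal through the centers of cells of one color. Displacements of both signs occur there, so $H_0$ is again seen with both signs.

If $\partial H_0$ contains no vertex, then $r$ and $-r$ are both $C^2$ on each face, and one cell suffices. Otherwise $H_0$ is interior to a face. By Appendix A.1, $r$ is a difference of two semialgebraic semiconvex functions supported near $H_0$, and we use one cell of each sign.

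*Case 2: $\partial H_0$ is a grid line.* We treat horizontal lines; vertical lines are handled with $1-\lambda$ in place of $\lambda$. For a vertex $z$ on the line, put $L_z=z\cdot\xi-t$. Then $(\xi_1,L_z)$ are coordinates centered at $H_0$, affine on each face, and $L_{z+ke_1}=L_z+k\xi_1$.

The four sets $\{\pm L_z>0\}$ and $\{\pm L_{z+e_1}>0\}$ cover the punctured coordinate plane. Split $r$ by a subordinate partition of unity that is homogeneous of degree zero. Replacing a piece $r$ by $-r^*$, and $H_0$ by $H_0^*$, does not change $r^*-r$. We may thus assume that $r$ is supported in a sector

$$\{\lambda\le\kappa L\},\qquad L=L_z,$$

for some $\kappa>0$ and some vertex $z$ on the line.

Because the original function vanished at $H_0$, this piece is Lipschitz. Within the faces, its second derivatives are $O(1/L)$, except along finitely many rays $\lambda=x_jL$ with $0<x_j\le\kappa$. Its gradient has bounded jumps across those rays. Define $\omega=0$ for $L\le0$, and

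$$\omega=\frac{((\kappa+1)L-\lambda)_+^2}{L}+\sum_j(x_jL-\lambda)_+\qquad(L>0).$$

This function is Lipschitz, and it is locally convex on each face away from $H_0$.

Two cells contained in $H_0$ have $z$ as a corner, and they have opposite colors. For either cell and on either face, $y=L$ or $y=L+\lambda$. Along a segment with $|d\tau_v/d\lambda|\le c$, we therefore have $L'\le c$. For small $c$, the first term of $\omega$ has second derivative

$$\frac2L\Big(1-\frac\lambda LL'\Big)^2\ \ge\ \frac1L\ \ge\ \frac1y\qquad\text{where }\lambda<(\kappa+1)L .$$

Each remaining term has a derivative jump of at least $\frac12$ at its ray. Near the ray $\lambda=(\kappa+1)L$, away from $H_0$, we have $r=0$ and $\omega$ is $C^1$. On that ray the gradient of $\omega$ vanishes.

Let $\zeta$ be a cutoff with small support, equal to $1$ near $\{H_0\}\cup\operatorname{supp}r$. The preceding estimates show that, for large $C$, both $C\zeta\omega+r$ and $C\zeta\omega$ are admissible for both cells. Give the first to the positive cell and the second to the negative cell. Together they produce $\frac12(r^*-r)$. ∎

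**Step 5: Slowly decaying heights.** For a small $\alpha>0$, put

$$a_v=\exp\big(-\alpha(\|v\|_\infty-N)_+\big)\quad\text{if }\|v\|_\infty\le2N,\qquad a_v=0\quad\text{otherwise}.$$

For each link $(v,w,A)$, fix representations of $A$ and of $-A$ from Lemma A.2, periodically modulo $10\mathbb Z^2$. Let $R_0$ bound the distance from $v$ to $w$ and to every cell used in these representations.

Start with the cap functions $a_vG_v$. For every link with $\|v\|_\infty\le2N-R_0$, cancel its term in Eq. (A.6). To do so, add $|a_v-a_w|$ times the representation of $A$ or $-A$, as appropriate. Here a term $\mu\sigma_xE_x$ adds $\mu G_x$ to cell $x$, and a term $\frac12\sigma_x(u^*-u)$ adds $u$.

We have $|a_v-a_w|\le C\alpha a_x$ for every cell $x$ involved. So cell $x$ now carries the function

$$a_x\Big\{(1+\mu_x)G_x+\sum_k\epsilon_{x,k}u_{x,k}\Big\},\qquad |\mu_x|\le C\alpha,\quad 0\le\epsilon_{x,k}\le C\alpha .$$

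Up to translation, the $G_x$ and $u_{x,k}$ come from finite lists independent of $N$ and $\alpha$. By Lemma A.1, we can fix $\alpha$, independently of $N$, so that these are cap functions for all $\|x\|_\infty\le2N$.

Form the sum of their bumps with signs $\sigma_x$. By Eqs. (5.1) and (A.6), its transform is the sum over the uncancelled links. This sum has $O(N)$ nonzero terms, each with coefficient $O(e^{-\alpha N})$.

Shrink the image spatially by the factor $1/N$. Its support lies in $[-\frac52,\frac52]^2$. By Eq. (A.1), the norm and the mass of its transform are $O(N^Ce^{-\alpha N})$. Cancel the mass by adding a multiple of a fixed frustum supported in $[-3,3]^2\setminus[-\frac52,\frac52]^2$. The result is $g_N$, and $\|\operatorname{ERT}(g_N)\|\to0$.

**Step 6: Uniform reserve.** On the face $\xi=(\lambda,1-\lambda)$, let

$$U=\{\tfrac1{32}<\lambda<\tfrac1{16},\ |t|<\tfrac1{100}\}.$$

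Let $\zeta$ be a cutoff equal to $1$ on $U$ and supported in $\{\frac1{40}<\lambda<\frac1{12},\ |t|<\frac1{90}\}$. An odd function $F=u_1-u_2$ supported in $U\cup U^*$ equals $\zeta F-(\zeta F)^*$.

We work in the coordinates before shrinking. Add to the cap function of cell $(k,0)$ the function

$$2\,\beta\Big(\frac{t-k\lambda-1/4}{2\lambda}\Big)\,(\zeta u_i)(\xi,t/N),$$

with $i=2$ for even $k$ and $i=1$ for odd $k$. The factors $\beta$ sum to $1$ over each parity class. So after shrinking, the transform changes by $F$.

For large $N$, only cells with $|k|<N/2$ are involved. Step 5 left their cap functions equal to $G_{(k,0)}$. In the cell coordinate $\tau=t-k\lambda$, each perturbation is supported in

$$\{\tfrac1{40}\le\lambda\le\tfrac1{12},\ \tfrac1{12}\le\tau\le\tfrac5{12}\},$$

a fixed compact set of regular half-planes. The maps $(\lambda,\tau)\mapsto(\lambda,(\tau+k\lambda)/N)$ have uniformly bounded derivatives. By Eq. (A.1), periodicity and (P), the perturbations are allowed whenever $\|F\|<\gamma$, for some $\gamma>0$ independent of $N$. Discarding the small values of $N$ completes the proof. ∎

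### A.6 Proof of Proposition 5.2

**Three frusta that cancel at a corner.** For $|m|\le\frac14$ and a small $\rho>0$, put

$$k_\pm(m)=1\pm m-\rho\sqrt{1+m^2},\qquad \frac2{k_0}=\frac1{k_+}+\frac1{k_-}.$$

As $\rho\to0$, the function $k_0$ tends to $1-m^2$ in $C^2$. So all three functions have negative second derivative and exceed $\frac12$.

Let $T_\pm$ be the closed discs of radius $\rho$ centered at $(\pm1,1)$. Let $T_0$ be the convex hull of the arc

$$\{(k_0'(m),\ k_0(m)-mk_0'(m)):|m|\le\tfrac14\},$$

which is close to the arc $(-2m,1+m^2)$. Then $\min_{T_i}(mx_1+x_2)=k_i(m)$ for each $i$. For $i=0$, this follows from concavity.

Cut the triangle $\{|x_1|\le2x_2,\ x_2\le2\}$ into three triangles along $x_1=\pm\frac23x_2$. Their interiors contain $T_-,T_0,T_+$, respectively. Let $f_-,f_0,f_+$ be the frusta with these bases and tops, and put $f=f_--2f_0+f_+$. Its transform is a profile of mass zero.

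Consider $H=\{mx_1+x_2\ge b\}$ with $|m|<\frac14$ and $b<\frac12$. The three cap functions satisfy $G_i(H)=b_+/k_i(m)$ and $G_i(H^*)=1$. By Eq. (5.1),

$$\operatorname{ERT}(f)(H)=-\frac{b_+}2\Big(\frac1{k_-}-\frac2{k_0}+\frac1{k_+}\Big)=0.\tag{A.7}$$

If also $b>0$, then $H$ is regular for all three frusta.

**Assembly.** At each vertex of $\Delta$, place a small affine copy of $f$, mapping the cone $\{|x_1|\le8x_2\}$ onto the angle of $\Delta$. The three supports are disjoint and meet $\partial\Delta$ only at the vertices. Supporting lines of $\Delta$ through a vertex correspond to $b=0$ and $|m|\le\frac18$.

The transform of each copy vanishes near every supporting line of $\Delta$. This follows from Eq. (A.7) and oddness if the line passes through the vertex of that copy. Otherwise it follows because the line misses the support and the mass is zero.

A line meeting $\operatorname{int}\Delta$ and close to a supporting line cuts off a vertex of that supporting line. Hence there is a compact $K_1=K_1^*\subset\mathcal L$ with two properties. The three transforms are supported in $K_1$. For each $H\in\mathcal L\setminus K_1$, one of $H,H^*$ is regular for frusta of both signs.

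Let $W$ be $\operatorname{int}\Delta$ minus the three supports. Every line through $\operatorname{int}\Delta$ meets $\partial\Delta$ at a point that is not a vertex, so it meets $W$.

Now take a frustum whose base and top are concentric discs, and subtract a disjoint translate of it. This image has mass zero. By Lemma 5.2, it has positive reserve on a nonempty open set. Using Lemma 5.3, place copies of it in $W$ whose sum has positive reserve on a compact neighborhood of $K_1$ in $\mathcal L$.

Let $g_\Delta$ be the sum of these copies and the three corner images. Property 1 holds by construction. Property 3 holds because only a compact set has been removed from $W$. For property 2, write $F=\zeta F+(1-\zeta)F$, where $\zeta=\zeta^*$ equals $1$ near $K_1$ and is supported in the chosen neighborhood. The new copies absorb the first term. By Lemma 5.2, the corner images absorb the second. ∎

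### A.7 Proof of Theorem 3.1

Place finitely many disjoint multiples of frusta in $W$, each of amplitude less than $\epsilon$, whose total mass is that of $F$. Subtract their transforms from $F$. The remainder $F_0$ has mass zero and is carried by a compact convex subset of $\operatorname{conv}W$.

Since $W$ is connected, every line meeting $\operatorname{conv}W$ meets $W$. It then also meets the open set $W'$ obtained by removing the supports of the frusta.

Multiply the image of Theorem 5.1 by a positive constant so that its amplitude is less than $\epsilon$. Apply Lemma 5.3 to it, with $W'$, with $K=\operatorname{supp}F_0$, and with $n$ large. This gives an invisible image supported in $W'$, of amplitude less than $\epsilon$, whose reserve on $K$ exceeds $\|F_0\|$. Modify it to have transform $F_0$, and add the frusta. ∎

### A.8 Proof of Theorem 3.2

We first show that $\operatorname{ERT}(f)$ is a profile for every compactly supported continuous PL function $f$ on $\mathbb R^2$. By (E1) and (E2), we may assume $f\ge0$.

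A continuous PL function on $\mathbb R^2$ with finitely many pieces is a finite maximum of finite minima of affine functions (Ovchinnikov, 2002). Thus $f$ is a finite maximum of compactly supported **tents** $(\min_j\ell_j)_+$. The integrand in Eq. (2.1) equals

$$\tfrac12\chi(H\cap\{f\ge s\})+\tfrac12\chi(H\cap\{f>s\}).$$

By inclusion-exclusion, $\operatorname{ERT}(f)$ is a signed sum of transforms of minima of these tents. Such minima are again tents.

The region under a nonzero tent is a convex polytope. Between two consecutive vertex heights, its horizontal sections are the Minkowski combinations of the two end sections. The upper end section lies in the interior of the lower one. So the transform of a tent is a finite combination of transforms of frusta, and is a profile.

Now apply Theorem 3.1 to $F=\operatorname{ERT}(f_1)-\operatorname{ERT}(f_2)$ and $W=\{r<|x|<r+\epsilon\}$, and use (E2). ∎

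### A.9 Proof of Theorem 3.3

By (E3), it suffices to prove part 1 for $g_0=0$. For $d=2$, approximate $f$ uniformly by a continuous PL function supported in a disc of radius less than $R$. Then apply Theorem 3.2 with $f_1=0$.

For $d\ge3$, write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$. Let $I\subset\mathbb R^{d-2}$ be a closed cube of any dimension, and let $A\subset\mathbb R^2$ be definable. The projection of $(A\times I)\cap\{\xi\cdot x\le t\}$ to $\mathbb R^2$ has compact convex fibers. Hence

$$\chi\big((A\times I)\cap\{\xi\cdot x\le t\}\big)=\chi\Big(A\cap\big\{\xi'\cdot x'\le t-\min_{x''\in I}\xi''\cdot x''\big\}\Big).$$

The set in braces on the right is a half-plane, the plane, or empty. By Eq. (2.1), $g(x')\mathbf 1_I(x'')$ is invisible whenever the planar image $g$ is. By additivity of $\chi$, the same holds for half-open cubes $I$.

Choose $r<R$ with $\operatorname{supp}f\subset B(0,r)$. Partition $\mathbb R^{d-2}$ into small half-open cubes $I$ with centers $c_I$. Approximate $f(\cdot,c_I)$ within $\epsilon/2$ by an invisible planar image $g_I$ supported in the disc $\{|x'|^2+|c_I|^2<r^2\}$. Take $g_I=0$ when this disc is empty. The finite sum $\sum_Ig_I(x')\mathbf 1_I(x'')$ is invisible by (E2). For small enough cubes, it belongs to $\mathfrak D_{R,d}$ and lies within $\epsilon$ of $f$.

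For part 2, let $g_0\in\mathfrak D_{R,d}$. Part 1 provides a nonzero invisible image $g$. By (E1), we may shrink and translate it so that its support lies in $B(0,R)\setminus\operatorname{supp}g_0$. By (E1) and (E2), the images $g_0+\mu g$, for $\mu\in\mathbb R$, all have the same ERT. ∎
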